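# Shortest cycles of the Confused Bit Generator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Confused Bit Generator is a perceptron with $N$ inputs that is trained against its own predictions. Metzler, Kinzel, Ein-Dor and Kanter deduced from the circulant Hadamard conjecture that its cycles are longer than $2N$ when $N>3$. We show that this bound is essentially the best possible. There is a cycle of length exactly $2N+2$ for every odd prime power $N\ge5$, and one of length $2N+O(N^{0.525})$ for every sufficiently large $N$. For large $N$, every lattice of weights carries at least $(\sqrt N/5)^N$ such cycles, which share one bit sequence. The state space is therefore superexponential, contrary to the earlier estimate of about $10.9^N$ states.

---

A prediction machine that learns from its mistakes might be expected to master a sequence that keeps repeating itself. Nevertheless, a Hebbian perceptron can be wrong on every bit of a periodic sequence forever [1,2]. Such a sequence is a cycle of the Confused Bit Generator (CBG). We ask how short its period can be, compared with the number $N$ of inputs.

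Metzler, Kinzel, Ein-Dor and Kanter [2] derived the conditional bound $l>2N$ for the cycle length. Their simulations gave cycles close to this bound in small systems, and an average length growing roughly like $2.2^N$ (see also [3]). Cycles of perceptrons with fixed weights have been calculated [4]. For the CBG, we know of no earlier proof that cycles of even polynomial length exist for infinitely many $N$.

Section I introduces the sequences we use. Section II shows that the bound is attained when $N\ge5$ is an odd prime power. Section III, the main part, shows that it is asymptotically attained for all large $N$. Section IV counts the resulting cycles.

## I. THE CONFUSED BIT GENERATOR

With learning rate $\eta$ and weights measured in units of $\eta/N$, the CBG is

$$h^t=\sum_{j=1}^N w_j^tS^{t-j},\qquad S^t=-\operatorname{sign}h^t,\qquad w_j^{t+1}=w_j^t+S^tS^{t-j}.\tag{1}$$

A state consists of the weights and the last $N$ bits. We call $-S^th^t$ the *stability* at time $t$. All our cycles have strictly positive stabilities, so the value of $\operatorname{sign}0$ plays no role.

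### A. The lower bound

We recall the argument of [2]. On a cycle of length $l$ the weights return, so $C_j=\sum_{t=1}^lS^tS^{t-j}$ vanishes for $1\le j\le N$. Since $C_l=l$, we have $l>N$. Since $C_j=C_{l-j}$, a cycle with $l\le2N+1$ gives a circulant Hadamard matrix of order $l$.

The circulant Hadamard conjecture states that such matrices have order 1 or 4. A proof has recently been announced [5]. The conjecture implies

$$l\ge 2N+2\qquad(N\ge4).\tag{2}$$

None of our constructions depends on the conjecture. It is needed only to say that no shorter cycles exist.

### B. Almost perfect sequences

Let $q$ be an odd prime power and $L=q+1$. Write $\mathbb F_{q^2}=\mathbb F_q(\iota)$ with $\iota^q=-\iota$, and put $\operatorname{Im}(x_1+x_2\iota)=x_2$. Let $\chi$ be the quadratic character of $\mathbb F_q$, let $\epsilon=\chi(-1)$, and let $g$ generate $\mathbb F_{q^2}^*$. Define

$$c_t=\chi(\operatorname{Im}g^t).$$

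Then $c_t=0$ if $L\mid t$, and $c_t=\pm1$ otherwise. Moreover,

$$c_{t+L}=-c_t,\qquad c_{-t}=\epsilon(-1)^tc_t,\qquad \sum_{t=0}^{q}c_tc_{t-j}=0\quad(L\nmid j).\tag{3}$$

The first two identities hold because $g^L$ is a nonsquare in $\mathbb F_q$ and $g^{-1}=g^q/g^L$. The third sum equals $(q-1)^{-1}\sum_{x\in\mathbb F_{q^2}}\chi(\operatorname{Im}x)\chi(\operatorname{Im}g^{-j}x)$, which vanishes because the two linear forms are independent.

Scalar products and norms $\|\cdot\|_p$ of sequences are sums over $L$ consecutive times, and $|\cdot|$ is the Euclidean norm of a vector. By Eq. (3), the shifts $c^{(j)}=(c_{t-j})_t$, $1\le j\le L$, form an orthogonal basis of the sequences with $z_{t+L}=-z_t$. Each has squared norm $q$.

Let $b_t=1$ if $L\mid t$, and $b_t=0$ otherwise. Our bit sequence is

$$S^t=c_t+b_t.\tag{4}$$

Both sequences are classical. The sequence $c$ generates a negacyclic conference matrix [6], and $S$ is almost perfect in the sense of Wolfmann [7,8]. The problem is to make the CBG produce $S$. This requires $2L$ strict inequalities to hold, with only $N$ free parameters.

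### C. Dynamics of the weights

Let $2L/3\le N\le q$. For $1\le j\le q$ put

$$W_j^t=\sum_{d=1}^L\Big(\frac12-\frac dL\Big)c_{t-d}c_{t-d-j},\qquad \rho_t=(-1)^{\lfloor (t-1)/L\rfloor}.\tag{5}$$

The constant $\frac12$ contributes nothing to the sum, by Eq. (3). Taking differences gives

$$W_j^{t+1}-W_j^t=c_tc_{t-j},\qquad \tfrac12(\rho_{t+1}-\rho_t)c_{-j}=b_tc_{t-j},\qquad \tfrac12(\rho_{t-j+1}-\rho_{t-j})c_j=c_tb_{t-j}.$$

Also $b_tb_{t-j}=0$. Hence, for any $u\in\mathbb R^N$, the weights

$$w_j^t=u_j+W_j^t+\tfrac12\rho_tc_{-j}+\tfrac12\rho_{t-j}c_j\tag{6}$$

follow the learning rule along $S$ and have period $2L$.

The least period of $S$ is also $2L$: it divides $2L$, exceeds $N$, and differs from $L$. Thus **any $u$ that makes all stabilities positive gives a cycle of length $2q+2$.**

We write $U=\sum_{j\le N}u_jc^{(j)}$, so that $\|U\|_2=\sqrt q\,|u|$. We also need the field produced by $W$. The sum $\sum_{j=1}^qc_{t-d-j}c_{t-j}$ equals $-c_{t-d}c_t$ for $1\le d<L$, and $c_t^2-q$ for $d=L$. Inserting this in Eq. (5) yields

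$$\sum_{j=1}^qW_j^tc_{t-j}=-c_t\Big(\frac q2-1+\frac{t\bmod L}{L}\Big).\tag{7}$$

This field opposes $c_t$ with strength about $q/2$. It remains to control the other contributions.

## II. CYCLES FOR PRIME POWERS

**Theorem 1.** *For every odd prime power $N\ge5$, the CBG has a cycle of length $2N+2$.*

### A. Choice of the weights

Take $N=q$ and restrict $u$ by $U_0=0$. Put $D_t=\sum_{j=1}^q\rho_{t-j}c_jc_{t-j}$. Equation (3) gives $D_0=\epsilon$, so at times $0$ and $L$ the stability is $(q-\epsilon)/2>0$.

For $1\le t\le q$, Eqs. (6) and (7) give the stabilities at times $t$ and $t+L$ as

$$\mu_t-c_tU_t\mp c_t(R_t+u_t),\tag{8}$$

where

$$\mu_t=\frac{q-1}2+\frac tL-\frac\epsilon2(-1)^t,\qquad R_t=\frac12D_t+W_t^t .$$

Let a bar denote the mean over $1\le t\le q$, and let $\Pi$ subtract this mean. Then $\bar\mu=(q^2+\epsilon)/(2q)$. The $\mu_t$ lie in an interval of length 2, so $|\Pi\mu|\le\sqrt q$.

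The vector $p=(c_tU_t)_{t=1}^q$ has sum $\langle c,U\rangle=0$ and norm $\sqrt q\,|u|$. Thus $u\mapsto p$ maps the hyperplane $U_0=0$ bijectively onto the vectors of sum zero. Put $Z_t=|R_t+u_t|$. The map $p\mapsto\Pi(\mu-Z)$ is a contraction with constant $q^{-1/2}$, and we choose its fixed point. All stabilities in Eq. (8) are then at least $\bar\mu-\bar Z$.

Since $|Z|^2=q\bar Z^2+|\Pi Z|^2$, the Cauchy–Schwarz inequality gives

$$\sqrt{q-1}\,\bar Z+\frac{|\Pi Z|}{\sqrt q}\le|Z|\le|R|+|u|\le|R|+1+\frac{|\Pi Z|}{\sqrt q}.$$

Furthermore, $W_t^t=\sum_{d=1}^q(\frac12-\frac dL)c_{-d}c_{t-d}$, and this vector has norm at most $q/\sqrt{12}$ by orthogonality. A cycle therefore exists whenever

$$\frac12\|D\|_2+\frac q{\sqrt{12}}+1<\frac{(q^2-1)\sqrt{q-1}}{2q}.\tag{9}$$

### B. Size of the convolution

We bound $D$ by the matrix form of M. Riesz's argument for conjugate functions. Split $Q=(c_{s-t})_{0\le s,t\le q}$ into its strictly lower and upper triangular parts, $Q=Q_-+Q_+$. Then $QQ^T=q\mathbf 1$. The matrix $Q'=Q_--Q_+$ is circulant, and the first column of $Q'^2$ is $D$.

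The matrix

$$4Q_-Q_+^T=(q\mathbf 1-Q'Q'^T)+(Q'Q^T-QQ'^T)$$

is strictly lower triangular, so its square has trace zero. Its symmetric and antisymmetric parts thus have equal Frobenius norms. Hence

$$\|q\mathbf 1-Q'Q'^T\|_F^2\le4\|Q'Q^T\|_F^2=4Lq^2.$$

The matrix $Q'$ is normal and $Q'Q'^T$ has diagonal entries $q$. It follows that $L\|D\|_2^2=\|Q'Q'^T\|_F^2\le5Lq^2$.

After division by $q$, the left side of Eq. (9) is therefore at most $1.407+1/q$. The right side is $\frac12(1-q^{-2})\sqrt{q-1}$, which exceeds $1.56$ for $q\ge11$. This proves the theorem for $N\ge11$.

### C. Small systems

Criterion (9) uses only Eq. (3) and the positions of the zeros of $c$. The following sequences satisfy Eq. (3) and the criterion.

| $q$ | $c_1,\dots,c_q$ | $\sum_t D_t^2$ | left side of (9) | right side of (9) |
|---|---|---|---|---|
| 7 | `+++--+-` | 61 | $<7$ | $>8$ |
| 9 | `++-+----+` | 161 | $<10$ | $>12$ |

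For $N=5$, extend $S^0,\dots,S^{11}=$ `++++-++---+-` periodically and take $w^0=(0,0,\frac12,0,0)$. The doubled stabilities are $1,1,1,1,9,9,7,1,9,3,9,9$, and $w^{12}=w^0$. This completes the proof. ∎

## III. CYCLES FOR ARBITRARY SYSTEM SIZE

**Theorem 2.** *Fix $\theta<19/36$. If $q$ is a sufficiently large prime and $q-q^\theta\le N\le q$, the CBG with $N$ inputs has a cycle of length $2q+2$ on which all stabilities are $(\frac12+o(1))q$. Consequently, for every sufficiently large $N$ it has a cycle of length $2N+O(N^{0.525})$.*

The last statement follows from the theorem of Baker, Harman and Pintz [9] that $[x-x^{0.525},x]$ contains a prime for all large $x$. Take $x=N+2N^{0.525}$ and note that $19/36=0.5277\ldots$

Put $r=q-N$. We may assume $\theta\ge\frac12$. The perceptron now lacks $r$ of the weights in Eq. (7), each of size $O(\sqrt q\log q)$. Adding their sizes works only for $r=o(\sqrt q/\log q)$, and even the Riemann hypothesis is not known to provide primes that close to every $N$.

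Instead, we let the remaining weights compensate for the missing ones. We first bound the part of the error that they cannot reach. We then choose $g$ so that this part can be spread over many time steps.

### A. Products of Fourier coefficients

Write $\omega^x=e^{2\pi ix/L}$. For $\xi\in\frac12+\mathbb Z$, taken modulo $L$, put

$$G(\xi)=q^{-1/2}\sum_{t=0}^qc_t\,\omega^{-\xi t}.$$

By Eq. (3), $|G(\xi)|=1$ and $\overline{G(\xi)}=\epsilon\,G(\xi+L/2)$.

The next lemma is a version, for a nonsplit torus, of Katz's bound for products of Gauss sums. Günther and Schmidt [10] used the split version to calculate merit factors.

**Lemma 1.** *Suppose that the multiset of integers $\{\beta_1,\dots,\beta_n\}$ modulo $L$ is not invariant under adding $L/2$. Then, for every integer $j$,*

$$\Big|\sum_\xi\omega^{\xi j}\prod_{a=1}^nG(\xi+\beta_a)\Big|\le \frac{nL}{\sqrt q}.$$

*Proof.* Let $\Lambda_a$ be the character of $\mathbb F_{q^2}^*$ with $\Lambda_a(g)=\omega^{-1/2-\beta_a}$. Then $\Lambda_a^{q+1}$ is the quadratic character $\chi'$ of $\mathbb F_{q^2}^*$, and $f_a(x)=\chi(\operatorname{Im}x)\Lambda_a(x)$ is a function on $\mathbb F_{q^2}^*/\mathbb F_q^*$. Summing over $\xi$ shows that the left side equals

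$$Lq^{-n/2}\,|(f_1*\cdots*f_n)(g^j)|.$$

The group $\mathbb F_{q^2}^*/\mathbb F_q^*$ consists of the rational points of the torus $\mathbb P^1\setminus\{\pm\iota\}$. Here $y$ stands for the class of $y+\iota$, and $y=\infty$ is the identity. Over $\mathbb F_{q^2}$, the coordinate

$$\zeta=\frac{y+\iota}{y-\iota}\tag{10}$$

identifies the torus with $\mathbb G_m$.

The function $f_a$ equals $\Lambda_a(y+\iota)$ for finite $y$ and vanishes at the identity. It is the trace function of a rank-one sheaf of weight zero, extended by zero at the identity. Geometrically, this sheaf is the product of Kummer sheaves [11]

$$\mathcal L_{\Lambda_a}(y+\iota)\otimes\mathcal L_{\Lambda_a^q}(y-\iota)\cong\mathcal L_{\Lambda_a}(\zeta)\otimes\mathcal L_{\chi'}(\zeta-1).$$

This is the hypergeometric sheaf of type $(1,1)$ with characters $(\Lambda_a;\Lambda_a\chi')$.

Place each sheaf in degree $-1$. Their convolution with compact supports is geometrically the hypergeometric complex with character lists $(\Lambda_a)_a$ and $(\Lambda_a\chi')_a$. By hypothesis, these lists differ as multisets.

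We use two facts from [12, Theorems 8.4.2 and 8.4.7]. Cancelling a character common to both lists removes one constituent, a rank-one Kummer sheaf in degree $-1$. For disjoint lists of length $m\ge1$, the complex is a sheaf in degree $-1$ with stalks of dimension at most $m$. Our convolution is therefore a sheaf in degree $-1$ with stalks of dimension at most $n$.

By proper base change, the sum over $x_1\cdots x_n=g^j$ thus has cohomology only in $H_c^{n-1}$, of dimension at most $n$. By Deligne [13, Theorem 3.3.1], $H^i_c$ of a sheaf of weight $\nu$ has Frobenius eigenvalues of modulus at most $q^{(i+\nu)/2}$. Hence $|f_1*\cdots*f_n|\le nq^{(n-1)/2}$. ∎

### B. The missing inputs

For an interval $K$ modulo $L$, write $1_K(j)=\sum_\beta\hat K(\beta)\omega^{-\beta j}$. Summing the geometric series gives

$$|\hat K(\beta)|\le|K|/L,\qquad\sum_\beta|\hat K(\beta)|=O(\log q).\tag{11}$$

Define

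$$A_\alpha(j)=\sum_{t=0}^qc_tc_{t-j}\,\omega^{-\alpha t}=\frac qL\sum_\xi G(\xi+\alpha)\overline{G(\xi)}\,\omega^{\xi j}.\tag{12}$$

By Lemma 1 and Eq. (3), $|A_\alpha(j)|\le2\sqrt q$ unless $\alpha\equiv j\equiv0\pmod L$. Furthermore,

$$W_j^t=\sum_{\alpha=1}^q\lambda_\alpha A_\alpha(j)\,\omega^{\alpha t},\qquad\lambda_\alpha=\frac1{L(\omega^\alpha-1)},\tag{13}$$

because both sides have the same increments in $t$ and mean zero. Since $\sum|\lambda_\alpha|=O(\log q)$, we get $W_j^t=O(\sqrt q\log q)$.

Let $J=\{N+1,\dots,q\}$ be the set of missing inputs. Their share of Eq. (7) is

$$e_t=\sum_{j\in J}W_j^tc_{t-j}.$$

Equation (13) and orthogonality give

$$\|e\|_2=O(q\sqrt r\log q).\tag{14}$$

Now insert Eqs. (4) and (6) in $h^t$. Besides the contributions of $u$ and of Eq. (7), there are three terms.

1. By Eq. (3), $\frac12\rho_t\sum_{j\le N}c_{-j}c_{t-j}=-\frac q2b_t+O(r)$.
2. The term $\frac12\sum_{j\le N}\rho_{t-j}c_jc_{t-j}$ consists, up to constant factors, of sums of $(-1)^jc_jc_{j-t}$ over at most two intervals. If $L\mid t$, these are bounded. Otherwise they are $O(\sqrt q\log q)$, by Eqs. (11) and (12).
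3. The sum $\sum_{j\le N}(w_j^t-u_j)b_{t-j}$ has at most one nonzero summand, which is $O(\sqrt q\log q)$.

Thus, uniformly in $t$, $u$ and $g$,

$$h^t=-\frac q2S^t+U_t-e_t+\sum_{j\le N}u_jb_{t-j}+o(q).\tag{15}$$

The last sum again has at most one nonzero summand.

### C. Projection of the error

Put $I=J\cup\{L\}$, and let $P$ be the orthogonal projection onto the span of $c^{(i)}$, $i\in I$. The available sequences $U$ are exactly the antiperiodic sequences with $PU=0$.

**Lemma 2.** *For every generator $g$, we have $\|Pe\|_2\le q^{5/4+o(1)}$.*

*Proof.* By Eq. (13),

$$\langle e,c^{(i)}\rangle=\sum_{\alpha=1}^q\lambda_\alpha\omega^{\alpha i}B_\alpha(i),\qquad B_\alpha(i)=\sum_{j\in J}A_\alpha(j)\overline{A_\alpha(j-i)}.$$

Fix $\alpha$ and put $\Gamma(\xi)=G(\xi+\alpha)\overline{G(\xi)}$. Expanding the indicators of $I$ and $J$ gives

$$\sum_{i\in I}|B_\alpha(i)|^2=\frac{q^4}L\sum_{\beta,\beta',\delta}\hat J(\beta)\overline{\hat J(\beta')}\hat I(\delta)\sum_\xi\Gamma(\xi+\delta+\beta)\,\overline{\Gamma(\xi+\delta)}\,\Gamma(\xi)\,\overline{\Gamma(\xi+\beta')}.\tag{16}$$

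Replace each $\overline{G(\cdot)}$ by $\epsilon G(\cdot+L/2)$. Lemma 1 with $n=8$ bounds the inner sum by $O(\sqrt q)$, unless

$$(X^{\delta+\beta}-X^\delta+1-X^{\beta'})(X^\alpha-1)(1-X^{L/2})\equiv0\pmod{X^L-1}.\tag{17}$$

The product of the last two factors is nonzero, since its constant term is $-1$ or $-2$. So if Eq. (17) holds, each of the four exponents $\delta+\beta,\ \delta,\ 0,\ \beta'$ differs from another of them by an element of $\{0,\pm\alpha\}+\{0,L/2\}$.

Regard the four exponents as vertices and these relations as edges. There are at least two edges. The variables $\beta,\delta,\beta'$ are the differences along a path through all four vertices, and one edge of this path completes our two edges to a spanning tree. Hence one of the three variables determines the other two, up to a bounded number of choices.

By Eq. (11), the triples satisfying Eq. (17) have total weight $O(|I|^2L^{-2}\log q)$. Their inner sums are at most $L$, so they contribute $o(\sqrt q)$ to the sum over triples. Expression (16) is therefore $O(q^{7/2}\log^3q)$.

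Finally, $\|Pe\|_2^2=q^{-1}\sum_{i\in I}\langle e,c^{(i)}\rangle^2$. The triangle inequality in $\alpha$ completes the proof. ∎

### D. Choice of the primitive element

We next show that a combination of consecutive shifts of $c$ cannot concentrate on few times. Estimating its fourth moment term by term gives the optimal order for up to $q^{1/4}$ shifts, which is too few. Averaging over $g$ allows more. A suitable choice of primitive element is also used in recent work on peak sidelobes [14].

**Lemma 3.** *Let $q$ be a large prime and $k=\lceil q^{5/18}\rceil$. There is a generator $g$ such that, for every $a\in\mathbb R^k$, the sequence $z_t=\sum_{i=1}^ka_ic_{t+i}$ satisfies $\|z\|_4\le q^{1/4+o(1)}|a|$.*

*Proof.* For any $g\in\mathbb F_{q^2}^*$, define a real symmetric matrix $M_g$, indexed by ordered pairs from $\{1,\dots,k\}$. If $i_1,\dots,i_4$ are distinct, put

$$M_g(i_1i_2,i_3i_4)=\sum_{x\in\mathbb F_{q^2}^*/\mathbb F_q^*}\ \prod_{s=1}^4\chi(\operatorname{Im}g^{i_s}x).\tag{18}$$

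All other entries are zero.

Let $g$ be a generator and expand $\|z\|_4^4$. By Eq. (3), the sum $\sum_tc_{t+i}^2c_{t+i'}c_{t+i''}$ has modulus at most 1 if $i'\ne i''$, and at most $q$ otherwise. The terms with a repeated index thus contribute at most $6(q+k)|a|^4$. The others contribute $(a\otimes a)^TM_g(a\otimes a)$. It suffices to find a generator with $\operatorname{tr}M_g^4\le q^{4+o(1)}$.

This trace is the sum over $i_1,\dots,i_8$ of

$$M_g(i_1i_2,i_3i_4)\,M_g(i_3i_4,i_5i_6)\,M_g(i_5i_6,i_7i_8)\,M_g(i_7i_8,i_1i_2).\tag{19}$$

Each index occurs twice, so the product depends only on the class of $g$ modulo $\mathbb F_q^*$. We take $g=y+\iota$ and sum over the set $\mathcal Y$ of those $y\in\mathbb F_q$ for which $\zeta$ in Eq. (10) has order at least $k$. This omits at most $k^2$ values of $y$.

For distinct indices, consider the double cover $Y^2=\prod_s\operatorname{Im}(g^{i_s}x)$ of the projective line. In the coordinate $(x_1-x_2\iota)/(x_1+x_2\iota)$, its branch points are the $\zeta^{i_s}$. When they are distinct, it has genus one, and Eq. (18) is minus its trace of Frobenius. For $y\in\mathcal Y$, Hasse's theorem thus bounds the product (19) by $16q^2$.

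Call a tuple of indices *generic* if $d=|i_1-i_3|$ is nonzero and divides none of the other 27 differences. Each of those differences involves an index other than $i_1,i_3$, and at most $2k/d$ values of that index make it divisible by $d$. Summing over $d$, we find $O(k^7\log k)$ nongeneric tuples.

Fix a generic tuple. Let $\Sigma\subset\mathbb P^1$ consist of the $O(k)$ points where $\zeta\in\{0,\infty\}$ or two of the $\zeta^{i_s}$ coincide. Outside $\Sigma$, the four curves in Eq. (19) define lisse $\ell$-adic sheaves $\mathcal V_1,\dots,\mathcal V_4$ of rank 2 and weight 1. They are tame because the characteristic is at least 5.

We claim that their tensor product has no geometric coinvariants. This is the usual criterion for cancellation in sums of products [15].

Consider a point where $\zeta$ is a primitive $d$th root of unity. Such a point exists since $d<q$ and $q$ is prime. By genericity, only $\zeta^{i_1}$ and $\zeta^{i_3}$ coincide there, and only the first curve involves both. So the first curve has a pole in its $j$-invariant, while the other three have good reduction. The inertia group therefore acts trivially on $\mathcal V_2,\mathcal V_3,\mathcal V_4$, and its image on $\mathcal V_1$ contains a nontrivial unipotent element.

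The first family has nonconstant $j$-invariant, so its geometric monodromy is Zariski dense in $SL_2$ [13, 3.5.5]. The subgroup of the geometric fundamental group that acts trivially on the other three sheaves is normal, and its image on $\mathcal V_1$ is infinite. This image is therefore also dense in $SL_2$. Under this subgroup, the tensor product is a sum of eight standard representations, which proves the claim.

Thus $H_c^2=0$. The Euler–Poincaré formula gives $\dim H_c^1=16(|\Sigma|-2)$, and Deligne's theorem bounds the eigenvalues by $q^{5/2}$. The sum of the product (19) over $\mathcal Y$ is consequently $O(kq^{5/2}+k^2q^2)=O(kq^{5/2})$.

Adding generic and nongeneric tuples, we obtain

$$\sum_{y\in\mathcal Y}\operatorname{tr}M_{y+\iota}^4=O(k^9q^{5/2}+k^7q^3\log k)=O(q^5).$$

All summands are nonnegative. Among them are those of the $\varphi(L)=q^{1-o(1)}$ generators of $\mathbb F_{q^2}^*/\mathbb F_q^*$, each of which lifts to a generator of $\mathbb F_{q^2}^*$. One of these has $\operatorname{tr}M_g^4\le q^{4+o(1)}$. ∎

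### E. Correction of the weights

Take $g$ from Lemma 3. We spread the error by the duality argument behind Kashin representations [16].

Let $z=\sum_{i\in I}a_ic^{(i)}$ be nonzero, so that $\|z\|_2=\sqrt q\,|a|$. Split $I$ into $O(q^{\theta-5/18})$ intervals of length at most $k$. Lemma 3 applies to each of them after a shift of time. The triangle and Cauchy–Schwarz inequalities give

$$\|z\|_4^2\le q^{1/2+\theta-5/18+o(1)}|a|^2.$$

Hölder's inequality $\|z\|_2^3\le\|z\|_1\|z\|_4^2$ then gives $\|z\|_2\le q^{\theta-7/9+o(1)}\|z\|_1$. Together with Lemma 2,

$$|\langle e,z\rangle|\le\|Pe\|_2\|z\|_2\le q^{\theta+17/36+o(1)}\|z\|_1.$$

By the Hahn–Banach theorem, there is a real antiperiodic sequence $\tilde e$ with

$$P\tilde e=Pe,\qquad\|\tilde e\|_\infty\le q^{\theta+17/36+o(1)}=o(q).$$

The last step uses $\theta<19/36$.

Since $P(e-\tilde e)=0$, we can choose $u$ with $U=e-\tilde e$. By Eq. (14),

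$$|u|\le q^{-1/2}(\|e\|_2+\|\tilde e\|_2)=o(q).$$

Equation (15) now reads $h^t=-\frac q2S^t+o(q)$ for every $t$. This proves Theorem 2. ∎

## IV. NUMBER OF CYCLES

The weights move on a translate of $\mathbb Z^N$. In [2] they were assumed to stay in a ball of radius $0.566\eta$, which is $0.566N$ in our units. The number of states was then estimated as $10.9^N/\sqrt N$ and used as an upper bound on the cycle length.

Stirling's formula, however, gives about $(2.34\sqrt N)^N$ for the volume of this ball. The discrepancy cannot be blamed on transient states, because the short cycles alone are superexponential in number.

**Theorem 3.** *Let $N$ be sufficiently large.*

*(a) On every translate of $\mathbb Z^N$, the CBG has at least $(\sqrt N/5)^N$ distinct cycles of length $2N+O(N^{0.525})$ on which $|w^t|<N/2$ at all times. These cycles have the same bit sequence and differ in their weights.*

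*(b) If $N$ is prime, there is a cycle of length $2N+2$ on which $|w^t|=(\frac15+o(1))N^{3/2}$.*

*Proof.* Start from the cycle constructed in Section III, with $q=N$ in case (b). Equation (5) and orthogonality give $|W^t|^2\le q\sum_{d=1}^L(\frac12-\frac dL)^2$. Since $|u|=o(q)$, we have $|w^t|\le(12^{-1/2}+o(1))q$.

Add a vector $v$ to the weights, and put $V=\sum_{j\le N}v_jc^{(j)}$. Then $|v_j|=|\langle V,c^{(j)}\rangle|/q\le\|V\|_\infty$. The field $h^t$ changes by $V_t$ plus at most one component of $v$, hence by at most $2\|V\|_\infty$. Also $|v|\le\sqrt{L/q}\,\|V\|_\infty$.

(a) First move $w^0$ onto the given lattice by rounding its components independently and without bias. By Hoeffding's inequality, some outcome has $\|V\|_\infty=O(\sqrt{q\log q})$, which is negligible.

Next add any integer vector in the symmetric convex body

$$\mathcal B=\{v:\|V\|_\infty\le q/5\}.$$

The stabilities remain at least $(\frac1{10}-o(1))q$. The norm remains at most $(12^{-1/2}+\frac15+o(1))q<N/2$.

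The isometry $v\mapsto V/\sqrt q$ maps $\mathcal B$ onto a central section of a cube of side $2\sqrt q/5$. By Vaaler's theorem [17], every central section of a unit cube has volume at least 1. Thus $\frac12\mathcal B$ has volume at least $(\sqrt q/5)^N$, and some translate of it contains that many integer points. Subtracting one of these points from each of them gives equally many integer points in $\mathcal B$.

The resulting cycles are distinct, because a time shift that preserves $S$ is a multiple of $2L$.

(b) Take $v_j=-\frac q5c_1c_{1-j}$. By Eq. (3), $V_t=\frac q5c_t$ unless $t\equiv1\pmod L$. At these exceptional times $V_t=-\frac q5(q-1)c_t$, which increases the stability. Since $|v_j|\le q/5$, no stability decreases by more than $2q/5$. Finally, $|v|=\frac q5\sqrt{q-1}$. ∎

The unit cubes around the lattice points of the ball lie in a ball of radius $0.566N+\sqrt N/2$. Including the $2^N$ input patterns, the ball therefore holds at most $(4.7\sqrt N)^N$ states for large $N$. Part (a) is thus optimal up to a factor $e^{O(N)}$, and a fraction of at least $24^{-N}$ of these states lies on cycles of length $(2+o(1))N$.

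In the original units, the cycles of part (b) have weights of norm about $\eta\sqrt N/5$. No ball of radius $O(\eta)$ contains all cycles.

## V. SUMMARY

We have constructed cycles of the Confused Bit Generator of length $2N+2$ for all odd prime powers $N\ge5$, and of length $2N+O(N^{0.525})$ for all large $N$. The factor 2 in the lower bound of [2] therefore cannot be increased along any sequence of system sizes.

Given the circulant Hadamard conjecture, the shortest cycle has length exactly $2N+2$ for these prime powers, and $(2+o(1))N$ in general.

On each lattice, the ball considered in [2] contains $N^{N/2}e^{O(N)}$ cycles. The exponential upper bound on cycle lengths proposed there thus does not follow from counting states. Our results do not determine the length of the longest cycle, or of the cycle reached from typical initial conditions.
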